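# On the Phase Transition of Wilks' Phenomenon under Graphical Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

For the classical likelihood ratio tests on normal means and covariances, the chi-squared approximation breaks down at dimension $n^{1/2}$ or $n^{2/3}$, and the Bartlett correction postpones this to $n^{2/3}$ or $n^{4/5}$. We ask which feature of a testing problem produces these exponents, and whether the correction always raises them. We answer both questions for tests of independence against an arbitrary Gaussian graphical model, decomposable or not, whose maximum degree is at most a small multiple of $n$. The necessary and sufficient condition without correction involves only the numbers of edges, triangles and chordless four-cycles. With the correction, four-cliques and chordless cycles of lengths five and six enter, and nothing else does. We also obtain both asymptotic biases with exact constants. Every exponent between $1/2$ and $2$ occurs as a boundary, and for balanced complete bipartite graphs the Bartlett correction does not move the boundary at all.

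## 1. Introduction

Likelihood ratio tests are usually calibrated by Wilks' theorem, which compares $-2\log\Lambda_n$ with a $\chi^2_f$ distribution. The only information that this calibration takes from the testing problem is the number $f$ of tested parameters. When the dimension $p$ grows with the sample size $n$, more information is needed to decide whether it is valid. Portnoy (1988) gave a sufficient growth condition for exponential families, and Chardon et al. (2026) recently studied the boundary for logistic regression.

For normal data, Jiang and Yang (2013) derived high-dimensional normal limits for the classical statistics. For tests of independence, Qi et al. (2019) and Dette and Dörnemann (2020) allowed a growing number of subvectors, and Zhao (2026) obtained sharp Berry–Esseen bounds for complete independence. He et al. (2021) located the phase transition of the chi-squared approximation in seven tests. It is valid exactly when $p/n^d\to0$, with $d=2/3$ for means and $d=1/2$ for covariances. The Bartlett correction raises these values to $4/5$ and $2/3$. These normal-theory results rest on exact moment formulas in terms of gamma functions, and the exponents emerge from a separate calculation for each test.

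Gaussian graphical models (Lauritzen, 1996) provide a family large enough to show where the exponents come from. In fixed dimension, Porteous (1985, 1989) studied corrections and stochastic bounds for their likelihood ratio statistics, and Eriksen (1996) approximated the statistics by products of beta variables. Di Caterina et al. (2025) showed numerically that the chi-squared approximation fails for large graphs, and constructed directional tests that are exact for decomposable graphs. For a non-decomposable graph, however, the statistic is in general available only as the value of an optimization problem. A related difficulty arises for Bayesian normalizing constants, where Letac et al. (2017) traced the error of a gamma-function approximation to paths of length greater than two.

In this work, we determine the phase transition boundaries for testing independence against an arbitrary graph. First, we give necessary and sufficient conditions for the chi-squared approximations without and with the Bartlett correction, in terms of six subgraph counts. The four known exponents turn out to count triangles and four-cliques. Chordless cycles, which are absent from the classical tests, cause a second kind of failure that the Bartlett factor does not detect. Second, we derive the asymptotic bias of each approximation.

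The proofs expand the statistic over closed walks and group the terms by vertex set, in the manner of the cluster expansions of statistical mechanics. Walk expansions for Gaussian models appear in Malioutov et al. (2006). To control the expansion, we adapt the comparison with a complete graph introduced by Bandeira and van Handel (2016).

## 2. Results of Independence Tests

Let $x_1,\dots,x_n$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors with sample correlation matrix $R=(r_{ij})$. The coordinates are split into $k$ blocks of sizes $p_1,\dots,p_k$, and $\Gamma$ is a graph on the blocks with no isolated vertex. All of these may change with $n$. We test

$$H_0:\ \text{the blocks are independent}$$

against the model in which the $(a,b)$ block of $\Sigma^{-1}$ vanishes whenever $a\ne b$ are not adjacent in $\Gamma$. A complete $\Gamma$ gives test (VII) of He et al. (2021). Blocks of size one give the test of complete independence against any graphical model.

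Let $G$ be the graph on $\{1,\dots,p\}$ that joins two coordinates if they lie in the same block or in adjacent blocks. Let $G_0$ consist of the edges within blocks, and $G'$ of the remaining edges, which we call *tested*. For a graph $H$ on the coordinates, put

$$D_H=\sup_K\{\log|K|-\operatorname{tr}(KR)+p\},$$

where $K$ ranges over positive definite matrices that vanish at the non-edges of $H$. Then $-2\log\Lambda_n=n(D_G-D_{G_0})$. Both models are invariant under block-diagonal linear maps, so the null distribution does not depend on $(\mu,\Sigma)$.

A *clique* is a set of pairwise adjacent vertices of $G$, and it is *mixed* if it is not contained in a block. A *hole* is a chordless cycle of $G$ of length at least four. We write

- $f$ for the number of tested edges, which is the degrees of freedom;
- $\kappa_3$ and $\kappa_4$ for the numbers of mixed cliques with three and four vertices;
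- $h_m$ for the number of holes of length $m$;
- $\Delta$ for the maximum degree of $G$.

Define

$$b_1=\frac{5f/2+\kappa_3}{n},\qquad b_2=\frac{6f+6\kappa_3+2\kappa_4+2h_4}{n^2}+\frac{3h_5}{n^3}+\frac{4h_6}{n^4},\qquad \rho=\frac{f}{f+b_1}.$$

Theorem 3 below shows that $\rho$ is the Bartlett factor. The following condition involves a sufficiently small absolute constant $c>0$, which is fixed in the proofs.

**Condition 1.** $\Delta+\log p\le cn$.

Let $\chi^2_f(\alpha)$ denote the upper $\alpha$-quantile of $\chi^2_f$. Theorem 1 gives the two phase transition boundaries.

**Theorem 1.** *Assume Condition 1. Under $H_0$, as $n\to\infty$:*

*(i) $\sup_{\alpha\in(0,1)}|\mathrm{pr}\{-2\log\Lambda_n>\chi^2_f(\alpha)\}-\alpha|\to0$ if and only if*

$$\frac{f+\kappa_3}{n}+\frac{h_4}{n^2}=o(f^{1/2});\tag{1}$$

*(ii) $\sup_{\alpha\in(0,1)}|\mathrm{pr}\{-2\rho\log\Lambda_n>\chi^2_f(\alpha)\}-\alpha|\to0$ if and only if*

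$$\frac{f+\kappa_3+\kappa_4+h_4}{n^2}+\frac{h_5}{n^3}+\frac{h_6}{n^4}=o(f^{1/2}).\tag{2}$$

The blocks may be arbitrarily unbalanced, and $p$ may far exceed $n$. The term $h_4/n^2$ is common to (1) and (2). It is of second order for a fixed graph, so the Bartlett factor ignores it, but it can dominate the first-order term when the graph grows. The examples in §3 show that $h_5$ and $h_6$ cannot be dropped from (2).

The next theorem gives the type-I error on both sides of each boundary. Let $\bar\Phi$ be the standard normal survival function, and let $\bar\Phi(z_\alpha)=\alpha$.

**Theorem 2.** *Assume Condition 1, $\Delta/n\to0$ and $f\to\infty$. Under $H_0$, for each $\alpha\in(0,1)$,*

$$\mathrm{pr}\{-2\log\Lambda_n>\chi^2_f(\alpha)\}=\bar\Phi\Big\{z_\alpha-\frac{b_1+2h_4/n^2}{(2f)^{1/2}}\Big\}+o(1),$$

$$\mathrm{pr}\{-2\rho\log\Lambda_n>\chi^2_f(\alpha)\}=\bar\Phi\Big\{z_\alpha-\frac{b_2}{(2f)^{1/2}}\Big\}+o(1).$$

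Thus, in this regime, either approximation can fail only by rejecting too often. Both theorems follow from a finite-sample expansion around

$$Q=(n-1)\sum_{e\in G'}r_e^2,$$

where $r_e=r_{ij}$ for the edge $e=\{i,j\}$.

**Theorem 3.** *Under Condition 1 and $H_0$,*

$$-2\log\Lambda_n=Q+\beta+\xi+\eta,$$

*where $\beta$ is nonrandom, $E(\xi)=0$, and, for an absolute constant $C$,*

$$|\beta-b_1-b_2|\le C\frac{\Delta}{n}\,b_2,\qquad \operatorname{var}(\xi)\le C\min\Big(b_1+b_2,\ \frac{f\Delta}{n}\Big),\qquad \mathrm{pr}(|\eta|>Ce^{-cn})\le Ce^{-cn}.$$

**Remark 1.** He et al. (2021) write the Bartlett factor as $\tilde\rho=1-b_1/f$. With this version, $b_2$ in Theorem 2 is replaced by $b_2-b_1^2/f$, provided that $b_2=O(f^{1/2})$. For complete $\Gamma$, put $D_{p,r}=p^r-\sum_ap_a^r$. Counting cliques gives

$$b_1=\frac{2D_{p,3}+9D_{p,2}}{12n},\qquad b_2-\frac{b_1^2}{f}=\frac1{n^2}\Big(\frac{D_{p,4}}{12}-\frac{5D_{p,2}}{24}-\frac{D_{p,3}^2}{18D_{p,2}}\Big).$$

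In their notation for test (VII), these are exactly $2f^{1/2}\vartheta_1$ and $2\tilde\rho^2f^{1/2}\vartheta_2$. For general graphs, $b_2-b_1^2/f$ has no fixed sign: it equals $-f/(4n^2)$ for a forest with blocks of size one. We use $\rho$ because it rules out accidental cancellation.

## 3. Examples

In each row of Table 1, under Condition 1, the approximations without and with correction hold if and only if $p/n^{d_1}\to0$ and $p/n^{d_2}\to0$, respectively. From the third row on, all blocks have size one.

**Table 1.** Phase transition boundaries.

| Alternative | Orders of the relevant counts | $d_1$ | $d_2$ |
|---|---|---|---|
| Complete $\Gamma$, comparable blocks | $f\asymp p^2,\ \kappa_3\asymp p^3,\ \kappa_4\asymp p^4$ | $1/2$ | $2/3$ |
| Two blocks, of sizes $p-1$ and $1$ | $f\asymp p,\ \kappa_3\asymp p^2,\ \kappa_4\asymp p^3$ | $2/3$ | $4/5$ |
| Complete bipartite, equal parts | $f\asymp p^2,\ h_4\asymp p^4$ | $2/3$ | $2/3$ |
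| Band of width $w=\lceil p^\tau\rceil$, $0<\tau\le1$ | $f\asymp pw,\ \kappa_3\asymp pw^2,\ \kappa_4\asymp pw^3$ | $2/(1+3\tau)$ | $4/(1+5\tau)$ |
| Bounded degree | $f\asymp p$, other counts $O(p)$ | $2$ | $4$ |
| Polarity graph of a projective plane | $f\asymp p^{3/2},\ h_5\asymp p^{5/2}$ | $4/3$ | $12/7$ |
| Incidence graph of a projective plane | $f\asymp p^{3/2},\ h_6\asymp p^3$ | $4/3$ | $16/9$ |

Only the last two rows need explanation. For a plane of order $s$, both graphs have $p\asymp s^2$, $f\asymp s^3$ and no four-cycle, so $\kappa_3\le f$ and $\kappa_4=h_4=0$. The adjacency matrix of the polarity graph, with its $s+1$ loops restored, has the simple eigenvalue $s+1$, and its other eigenvalues are $\pm s^{1/2}$. Counting closed walks gives $h_5\asymp s^5$ and $h_6=O(s^6)$. The incidence graph is bipartite, and its hexagons correspond to triples of non-collinear points.

The first two rows reproduce the covariance and mean exponents of He et al. (2021). The third shows that the Bartlett correction need not enlarge the range of validity. In the last two, the corrected boundary is set by terms of order $n^{-3}$ and $n^{-4}$.

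Each count of sets with $m$ vertices is at most $fp^{m-2}$. Hence $p=o(n^{1/2})$ always implies (1), and $p=o(n^{2/3})$ always implies (2). Conversely, $p\le2f$, so (1) requires $p=o(n^2)$ and (2) requires $p=o(n^4)$. Together with the fourth and fifth rows, this shows that the possible exponents are exactly $d_1\in[1/2,2]$ and $d_2\in[2/3,4]$.

## 4. Results for Graphs of Larger Degree

The order of the degree bound in Condition 1 cannot be improved.

**Proposition 1.** *Let all blocks have size one, and let $\Gamma$ be complete bipartite with parts of sizes $k_1\ge2$ and $k_2\ge n$. If $k_1^3k_2=o(n^2)$, then the uncorrected chi-squared approximation holds in the sense of Theorem 1(i).*

Let $\omega_n\to\infty$ arbitrarily slowly, and take $k_2=\lceil n\omega_n\rceil$ and $k_1=\lceil n^{1/3}/\omega_n\rceil+1$. Proposition 1 applies, but $h_4/(n^2f^{1/2})\asymp(k_1k_2)^{3/2}/n^2$ does not tend to zero. Thus (1) is no longer necessary once $\Delta/n$ may diverge.

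## 5. Discussion

For tests of independence, the phase transition of Wilks' phenomenon is decided by a short list of subgraph counts. The three counts in (1) are cheap to compute, so Theorem 2 can be used to assess the approximation before any model is fitted. When $\Delta=o(n)$, Theorem 3 shows that the failure is entirely a shift in location. These statements have not been checked by simulation here, and the constant $c$ has not been optimized.

Two questions are left open. One is the correct criterion for graphs with degrees above $cn$. The other concerns null hypotheses that are themselves non-decomposable graphical models, where the null distribution can depend on $\Sigma$.

---

# Supplementary Material

The theorems and Proposition 1 are proved in §A, using lemmas that are proved in §B.

## A. Proofs of the Main Results

### A.1. Notation

Put $N=n-1$ and $W=-2\log\Lambda_n$. By invariance we take $\Sigma=I$. Then we may write $r_{ij}=u_i^{\mathrm T}u_j$, where the $u_i$ are independent and uniform on the unit sphere of $\mathbb R^N$. The *support* of a monomial in the $r_{ij}$ is the set of indices that occur in it. We use two facts.

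- **(F1)** Every monomial has nonnegative expectation. Indeed, the inner products can be expanded in coordinates, and all mixed moments of the coordinates of $u_i$ are nonnegative.
- **(F2)** Two monomials whose supports share at most one vertex $i$ are independent. They are independent given $u_i$, and by rotational invariance their conditional laws do not depend on $u_i$.

For a graph $H$, let $Y_H$ be the symmetric matrix with entries $r_{ij}$ on the edges of $H$ and zeros elsewhere, including the diagonal. Let $H[U]$ be the subgraph induced on $U$. For a walk $\gamma$, let $r^\gamma$ be the product of the $r_{ij}$ along its steps. Two walks, or two ordered pairs of walks, have the same *shape* if they differ by a relabelling of vertices.

For polynomials, $F\ll F'$ means that each coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $F'$. For matrices this is meant entrywise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

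A vertex set is *basic* if it is a mixed clique with two, three or four vertices, or a hole of length four, five or six. It is *heavy* if it contains a hole or a mixed four-clique.

Put $\delta=1/120$, $L=\lfloor\theta n\rfloor$ and $q=8L$, where the absolute constant $\theta$ comes from Lemma 2. Constants $C$ may depend on $\theta$ but not on $c$, which is chosen last. Condition 1 gives $n\ge1/c$, so we may assume that $n$ is large and $\Delta\le q/2$.

### A.2. Proof of Theorem 3

**Lemma 1.** *The function $D_H$ of $(r_e)_{e\in H}$ is analytic near zero, and its homogeneous part of degree $\ell$ satisfies $D_{H,\ell}\ll\frac12 6^\ell\operatorname{tr}(Y_H^\ell)$. Let $T_U$ be the sum of the terms of $D_G-D_{G_0}$ with support $U$ and degree at most $L$. Then $T_U=0$ unless $U$ is a tested edge, a mixed triangle or a heavy set.*

**Lemma 2.** *If $\theta$ is small enough, the following hold.*

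*(i) If $H$ has $v$ vertices and maximum degree at most $q/2$, then $E\operatorname{tr}(Y_H^\ell)\le v\delta^\ell$ for $\ell\le4L$.*

*(ii) For $\ell\le L$, the sum of $E(r^\gamma)$ over the shapes of closed walks with length $\ell$ and $v$ vertices is at most $q\delta^\ell(2/q)^v$.*

*(iii) For $\ell\le L$, the sum of $|\operatorname{cov}(r^\gamma,r^{\gamma'})|$ over the shapes of pairs of closed walks, each of length $\ell$, with $v$ vertices in all, is at most $C\ell^4\delta^{2\ell}(2/q)^v$.*

**Lemma 3.** *The remainder $\eta=W-n\sum_UT_U$ satisfies $\mathrm{pr}(|\eta|>Ce^{-cn})\le Ce^{-cn}$.*

**Lemma 4.** *For mixed cliques with two, three and four vertices, $nE(T_U)$ equals, respectively,*

$$1+\frac5{2n}+\frac6{n^2},\qquad \frac1n+\frac6{n^2},\qquad \frac2{n^2},$$

*up to $O(n^{-3})$. For a hole of length $m\le6$, $nE(T_U)=(m-2)n^{2-m}+O(n^{1-m})$.*

An *embedding* of a tree is an injective map of its vertices into those of $G$ that sends edges to edges. For a tree with $v$ vertices and a given set of $m\ge1$ vertices of $G$,

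$$\text{at most } v^m\Delta^{v-m}\text{ embeddings have an image containing that set.}\tag{A1}$$

To see this, choose the $m$ preimages. Then place the other vertices one at a time, each next to a vertex already placed.

**Lemma 5.** *A tree with $v$ vertices has at most $C^v(\Delta/n)^{\max(1,v-6)}n^{v-2}b_2$ embeddings whose image is heavy but not basic.*

Define

$$\beta=n\sum_UE(T_U)-f,\qquad \xi=n\sum_UT_U-Q-\beta.$$

Then $E(\xi)=0$ because $E(Q)=f$, and Lemma 3 gives the bound on $\eta$.

*The mean.* By Lemma 4, the basic sets contribute $f+b_1+b_2+O(b_2/n)$ to $n\sum_UE(T_U)$. By Lemma 1 and (F1), the other sets contribute in absolute value at most $n\sum_{\ell\le L}6^\ell\sum_\gamma E(r^\gamma)$. Here $\gamma$ runs over the closed walks of length $\ell$ in $G$ whose vertex set is heavy but not basic. Each walk of a given shape is determined by an embedding of a fixed spanning tree of that shape. Lemmas 2(ii) and 5 therefore bound the contribution by

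$$\sum_{\ell}(6\delta)^\ell\sum_{v\ge5}C^v(\Delta/n)^{\max(1,v-6)}b_2\le C(\Delta/n)b_2,$$

provided that $c$ is small.

*The variance.* For a tested edge $e$, $T_e$ is the Taylor polynomial of $-\log(1-r_e^2)$. Hence

$$0\le nT_e-Nr_e^2\le r_e^2+nr_e^4/(1-r_e^2).$$

Since $r_e^2\sim\mathrm{Beta}\{1/2,(N-1)/2\}$, the right side has second moment $O(n^{-2})$. By (F2), the edge terms of $\xi$ have total variance $O(f/n^2)$.

Let $F_\ell$ be the part of degree $\ell$ in $\sum_{|U|\ge3}T_U$. By Lemma 1, $F_\ell=\sum_\gamma a_\gamma r^\gamma$ with $|a_\gamma|\le6^\ell$, where the vertex set of each $\gamma$ is a mixed triangle or is heavy. By (F2), only pairs of walks with connected union contribute to $\operatorname{var}(F_\ell)$. Such a union contains a tested edge, and it contains a mixed triangle or is heavy. By (A1) and Lemma 5, a shape of such pairs with $v\ge3$ vertices occurs at most

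$$C^v\min\big\{f\Delta^{v-2},\ \kappa_3\Delta^{v-3}+(\Delta/n)^{\max(0,v-6)}n^{v-2}b_2\big\}$$

times. Applying Lemma 2(iii) and summing over $v$ gives

$$n^2\operatorname{var}(F_\ell)\le C\ell^4(6\delta)^{2\ell}\min(f\Delta/n,\ b_1+b_2).$$

Adding the standard deviations over $\ell$ completes the proof. ∎

### A.3. Proofs of Theorems 1 and 2

**Lemma 6.** *We have*

$$b_2-2h_4/n^2\le C(\Delta/n)(b_1+h_4/n^2),\qquad b_1\le Cf^{3/4}b_2^{1/4}.$$

**Lemma 7.** *For any sequence of graphs $G'$ with $f\ge1$ edges, $\sup_x|\mathrm{pr}(Q\le x)-\mathrm{pr}(\chi^2_f\le x)|\to0$ as $n\to\infty$.*

Take $c$ so small that Theorem 3 gives $|\beta-b_1-b_2|\le b_2/2$. By Lemma 6, condition (1) is equivalent to $b=o(f^{1/2})$, where $b=b_1+b_2$. Condition (2) is equivalent to $b_2=o(f^{1/2})$.

By passing to subsequences, we may assume that $f$ is constant or tends to infinity. If $f$ is constant, then $p\le2f$ is bounded and $b\to0$. Both conditions then hold, and so do both approximations, by Theorem 3 and Lemma 7. Assume from now on that $f\to\infty$, so that $(Q-f)/(2f)^{1/2}$ is asymptotically standard normal.

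*(i) The chi-squared approximation.* If $b=o(f^{1/2})$, then $W-Q=o_p(f^{1/2})$ and the approximation holds. Otherwise $b\ge\epsilon f^{1/2}$ along a subsequence, for some $\epsilon>0$. There $\beta\ge b/2$ and $\xi=O_p(b^{1/2})=o_p(b)$. Hence $W\ge Q+\epsilon f^{1/2}/4$ with probability tending to one. It follows that $\liminf\mathrm{pr}(W>f)>1/2$, whereas $\mathrm{pr}(\chi^2_f>f)\to1/2$.

*(ii) The approximation with the Bartlett correction.* We have

$$\rho W-f=\rho\{(Q-f)+(\beta-b_1)+\xi+\eta\}.\tag{A2}$$

If $b_2=o(f^{1/2})$, Lemma 6 gives $b_1=o(f)$. Then $\rho\to1$ and $\operatorname{var}(\xi)=o(f)$, so the approximation holds. If $b_2\ge\epsilon f^{1/2}$ along a subsequence, Lemma 6 gives $b_1=O(b_2^{7/4})$, and hence $\xi=o_p(b_2)$. Since $\beta-b_1\ge b_2/2$, (A2) yields $\liminf\mathrm{pr}(\rho W>f)>1/2$. This proves Theorem 1.

Under the assumptions of Theorem 2, $\operatorname{var}(\xi)=o(f)$. Also $\rho\to1$, because $\kappa_3\le f\Delta$. Theorem 3 and Lemma 6 give $\beta\sim b_1+2h_4/n^2$ and $\beta-b_1\sim b_2$. Theorem 2 now follows from Lemma 7, (A2) and $\chi^2_f(\alpha)=f+(2f)^{1/2}\{z_\alpha+o(1)\}$. ∎

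### A.4. Proof of Proposition 1

The determinant of a $j\times j$ principal submatrix of $R$, for $j\le N$, is a product of independent $\mathrm{Beta}\{(N-i)/2,i/2\}$ variables, $1\le i<j$. Let $a_j$ be the mean of its negative logarithm, with $a_0=a_1=0$. With $\psi$ the digamma function, the second difference of $a_j$ is

$$g(s)=a_{s+2}-2a_{s+1}+a_s=\psi\Big(\frac{N-s}2\Big)-\psi\Big(\frac{N-s-1}2\Big)=\frac1y+\frac1{2y^2}+O(y^{-4}),\tag{A3}$$

where $y=n-s-2$.

Here $f=k_1k_2$. Put $t=k_1^2k_2/n$, so that $t=o(f^{1/2})$. Joining all pairs in the smaller part gives a decomposable graph, whose statistic $W_+$ is at least $W$. By (A3),

$$E(W_+)=n\{a_{k_1}+k_2(a_{k_1+1}-a_{k_1})\}=\Big\{f+\binom{k_1}2\Big\}\{1+O(k_1/n)\}=f+O(t).$$

The fitted covariance for this larger graph is positive definite, so the one for $G$ also exists. Thus $D_G=-\log|\hat\Sigma|$, where $\hat\Sigma$ agrees with $R$ on the diagonal and on the edges.

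Let $\hat\Sigma_1$ be the block of $\hat\Sigma$ for the smaller part. For $j$ in the larger part, let $r_j\in\mathbb R^{k_1}$ collect its correlations with the smaller part. Write

$$\sum_jr_jr_j^{\mathrm T}=\lambda(I+B),\qquad\lambda=k_2/N.$$

Schur complementation and Hadamard's inequality give

$$D_G\ge-\log|\hat\Sigma_1|-\sum_j\log(1-r_j^{\mathrm T}\hat\Sigma_1^{-1}r_j)\ge\lambda\operatorname{tr}\{\hat\Sigma_1^{-1}(I+B)\}.$$

Expand $\|\hat\Sigma_1^{-1/2}(I+B)^{1/2}-\hat\Sigma_1^{1/2}\|_F^2\ge0$, and use $(1+x)^{1/2}\ge1+x/2-x^2/2$ for $x\ge-1$. This gives

$$D_G\ge\lambda\{2\operatorname{tr}(I+B)^{1/2}-k_1\}\ge\lambda\operatorname{tr}(I+B)-\lambda\|B\|_F^2.$$

Hence $W\ge W_-=Q-n\lambda\|B\|_F^2$.

The product of the $r_e$ around a four-cycle has mean $N^{-3}$, so every entry of $B$ has second moment at most $2/k_2+1/N$. Thus $E(Q-W_-)=O(t)$, and

$$E|W-Q|\le E(W_+-W_-)+E(Q-W_-)=O(t)=o(f^{1/2}).$$

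Lemma 7 completes the proof. ∎

## B. Proofs of the Lemmas

### B.1. Proof of Lemma 1

Write $Y=Y_H$, and let $P$ set to zero the off-diagonal entries at the non-edges of $H$. With $K=I-Z$, the quantity $D_H$ is the supremum of the concave function

$$\varphi(Z)=\log|I-Z|+\operatorname{tr}\{Z(I+Y)\}$$

over symmetric $Z=PZ$ with $I-Z$ positive definite. The stationarity equation is $P(I-Z)^{-1}=I+Y$. By the implicit function theorem, it has an analytic solution near zero. The homogeneous parts of this solution satisfy

$$Z_1=Y,\qquad Z_\ell=-\sum_{j\ge2}\ \sum_{\ell_1+\dots+\ell_j=\ell}P(Z_{\ell_1}\cdots Z_{\ell_j})\quad(\ell\ge2).\tag{B1}$$

Differentiating the maximum along the ray $sY$ gives

$$D_{H,\ell}=\ell^{-1}\operatorname{tr}(YZ_{\ell-1})\quad(\ell\ge2),\tag{B2}$$

and there are no terms of lower degree.

By induction, $Z_\ell\ll\sigma_\ell Y^\ell$, where $\sigma(x)=\sum_\ell\sigma_\ell x^\ell$ solves $\sigma=x+\sigma^2/(1-\sigma)$. At $x=1/6$ this equation has the fixed point $1/4$, and induction bounds every partial sum of $\sigma(1/6)$ by $1/4$. Therefore

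$$Z_\ell\ll\tfrac14 6^\ell Y^\ell,\tag{B3}$$

which proves the first claim.

Suppose that $r_e=0$ for every edge not contained in $U$. Then the solution for $H[U]$, extended by zeros, solves the stationarity equation for $H$. Hence the terms with support $U$ depend only on $H[U]$.

If $U$ lies in a block, then $G[U]=G_0[U]$ and $T_U=0$. Otherwise $G_0[U]$ is disconnected and contributes no term with support $U$. If $G[U]$ is not complete and has no hole, it is decomposable. Then $D_{G[U]}$ is the sum of $-\log|R_A|$ over its maximal cliques $A$, minus the same sum over its separators (Lauritzen, 1996, §5.3). All these sets are proper subsets of $U$, so $T_U=0$. Finally, every mixed clique with at least four vertices is heavy. ∎

### B.2. Proof of Lemma 2

Let $X$ be an $N\times q$ matrix with independent columns uniform on the unit sphere. Then $Y_*=X^{\mathrm T}X-I$ is the matrix $Y_H$ of the complete graph on $q$ vertices. By Theorem 5.58 of Vershynin (2012), there are absolute constants $C_1,c_1>0$ such that, for $x\ge0$, all singular values of $X$ lie within $(C_1q^{1/2}+x)/N^{1/2}$ of one with probability at least $1-2\exp(-c_1x^2)$. Integrating this bound and taking $\theta$ small gives

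$$E\|Y_*\|^\ell\le\delta^\ell\qquad(\ell\le q).\tag{B4}$$

In particular, $E\operatorname{tr}(Y_*^\ell)\le q\delta^\ell$.

A shape with $w\le q/2$ vertices occurs $q(q-1)\cdots(q-w+1)\ge q(q/2)^{w-1}$ times in the complete graph. With (F1), this proves (ii). The same shape occurs at most $v(q/2)^{w-1}$ times in the graph $H$ of (i), which proves (i).

For (iii), sum over all pairs of closed walks of length $\ell$ in the complete graph. By (F1) and (F2),

$$\sum|\operatorname{cov}(r^\gamma,r^{\gamma'})|\le\operatorname{var}\{\operatorname{tr}(Y_*^\ell)\}+2\sum\nolimits'E(r^\gamma)E(r^{\gamma'}),$$

where $\sum'$ is over pairs with at least two common vertices. A uniformly relabelled copy of $\gamma'$ shares two vertices with $\gamma$ with probability at most $\ell^4/q^2$. Hence

$$\sum\nolimits'E(r^\gamma)E(r^{\gamma'})\le\ell^4q^{-2}\{E\operatorname{tr}(Y_*^\ell)\}^2\le\ell^4\delta^{2\ell}.$$

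The Poincaré inequality on a product of unit spheres in $\mathbb R^N$ has constant $1/(N-1)$. Since $\|X\|_F^2=q$, it gives

$$\operatorname{var}\{\operatorname{tr}(Y_*^\ell)\}\le\frac{E\|2\ell XY_*^{\ell-1}\|_F^2}{N-1}\le\frac{4\ell^2q}{N-1}\,\delta^{2\ell-2}.$$

Each shape of pairs with $v$ vertices occurs at least $(q/2)^v$ times, and (iii) follows. ∎

### B.3. Proof of Lemma 3

Let $H$ be $G$ or $G_0$, and keep the notation of §B.1. For $\ell\le L$, take $j=\lceil L/\ell\rceil$, so that $L\le j\ell\le2L$. By (B3), (F1) and Lemma 2(i),

$$\mathrm{pr}(\|Z_\ell\|>10^{-\ell})\le10^{2j\ell}E\operatorname{tr}(Z_\ell^{2j})\le p(60\delta)^{2j\ell}\le p4^{-L}.$$

Outside an event of probability $2Lp4^{-L}$, we therefore have $\|Z_\ell\|\le10^{-\ell}$ for all $\ell\le L$ and both graphs. We work on this event.

The polynomial $Z(s)=\sum_{\ell\le L}s^\ell Z_\ell$ has norm at most $1/4$ for complex $|s|\le2$. On this disc,

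$$\Psi(s)=I+sY-P\{I-Z(s)\}^{-1}$$

is analytic and $\|\Psi(s)\|_F\le3p^{1/2}$. By (B1), its Taylor coefficients vanish up to degree $L$. The Schwarz lemma gives $\epsilon:=\|\Psi(1)\|_F\le3p^{1/2}2^{-L}$, which is less than $1/18$ when $c$ is small.

The matrix $\Psi(1)$ is the gradient of $\varphi$ at $Z(1)$. For symmetric $A=PA$ with $\|A\|_F\le1/4$, we have $\|Z(1)+A\|\le1/2$, and so

$$\varphi\{Z(1)+A\}\le\varphi\{Z(1)\}+\epsilon\|A\|_F-\tfrac29\|A\|_F^2.$$

By concavity, the maximum of $\varphi$ is attained in this ball, and $0\le D_H-\varphi\{Z(1)\}\le2\epsilon^2$.

Next, put $\omega(s)=\operatorname{tr}\log\{I-Z(s)\}+\operatorname{tr}\{Z(s)(I+sY)\}$. Then $|\omega(s)|\le p$ on the disc, $\omega(1)=\varphi\{Z(1)\}$, and

$$\omega'(s)=\operatorname{tr}\{\Psi(s)Z'(s)\}+\operatorname{tr}\{YZ(s)\}.$$

By (B2), the Taylor coefficients of $\omega$ up to degree $L$ are the $D_{H,\ell}$. Cauchy's estimate gives $|\omega(1)-\sum_{\ell\le L}D_{H,\ell}|\le p2^{-L}$. Hence $|\eta|\le Cnp2^{-L}$, and the lemma follows if $c\le\theta/4$. ∎

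### B.4. Proof of Lemma 4

*Cliques.* For a clique $A$ with at most four vertices, let $J_A$ be the Taylor polynomial of degree $L$ of $-\log|R_A|$. The two differ by $O(2^{-L})$ when $\|R_A-I\|\le1/2$. By (B4), this event fails with exponentially small probability. Both variables have bounded second moments, by (B4) and the beta representation in §A.4. Hence $E(J_A)=a_{|A|}$ up to an exponentially small error.

For a mixed clique $U$, inclusion–exclusion gives $T_U=\sum_{A\subset U}(-1)^{|U|-|A|}J_A$. Thus, up to an exponentially small error, $E(T_U)$ is the forward difference of order $|U|-2$ of $g$ at zero. For bounded $s$, (A3) gives

$$ng(s)=1+\frac{s+5/2}{n}+\frac{(s+2)(s+3)}{n^2}+O(n^{-3}).$$

Its differences of orders zero, one and two are the stated values.

*Holes.* Let $H$ be a hole of length $m\le6$. For $2m\le\ell\le L$, the Cauchy–Schwarz inequality and Lemma 2(i) give

$$E\|Y_H\|^\ell\le(E\|Y_H\|^{4m})^{1/2}(E\|Y_H\|^{2\ell-4m})^{1/2}\le Cn^{-m}\delta^\ell.$$

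So the terms of degree at least $2m$ contribute $O(n^{-m})$ to $E(T_U)$.

Each remaining monomial comes from a closed walk through all vertices of $H$. Its exponents are therefore all even or all odd. For an edge $e$ of $H$, let $\pi_e$ be the product of the correlations on the other $m-1$ edges. The only even monomials of degree below $2m$ are the $m$ monomials $\pi_e^2$, each with mean $N^{1-m}$. The odd monomial of degree $m$ is $r_e\pi_e$, which also has mean $N^{1-m}$.

Consider an odd monomial of degree $\ell$, where $m+2\le\ell<2m$. By Wick's formula for spherical moments, its mean is $O(N^{j-\ell})$. Here $j$ is the largest number of closed walks into which its edges, counted with multiplicity, can be split. One of these walks must go around $H$, and the others have length at least two. Hence $j\le1+(\ell-m)/2$, and the mean is $O(n^{-m})$.

It remains to find two coefficients. The fitted covariance for the path $H-e$ has entry $\pi_e$ at $e$. When $r_e=\pi_e$, it therefore also solves the likelihood equations for $H$. So the nonnegative analytic function $D_H-D_{H-e}$ vanishes on $\{r_e=\pi_e\}$, and

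$$D_H=-\sum_{e'\ne e}\log(1-r_{e'}^2)+(r_e-\pi_e)^2a(r)$$

with $a$ analytic. Comparing quadratic terms gives $a(0)=1$. The coefficient of $\pi_e^2$ is thus $1$, and that of $r_e\pi_e$ is $-2$. Hence $E(T_U)=(m-2)N^{1-m}+O(n^{-m})$. ∎

### B.5. Proof of Lemma 5

Two vertices in the same block are adjacent and have the same other neighbours. Consequently, the vertices of a hole, or of an induced path with three edges, lie in distinct blocks. Put

$$M=(f+\kappa_3+\kappa_4+h_4)\Delta^2+h_5\Delta+h_6,$$

so that $M\le n^4b_2$.

*Step 1: neighbourhoods.* The *link* of a vertex $x$ is the subgraph of $G'$ induced on the $G'$-neighbours of $x$. Let $A_x$ be its adjacency matrix. We claim that

$$S:=\sum_x\operatorname{tr}(A_x^4)\le C\Delta(\kappa_3+\kappa_4+h_4)\le CM/\Delta.\tag{B5}$$

The links have at most $3\kappa_3$ edges in total. Closed walks of length four with a repeated vertex therefore contribute at most $C\Delta\kappa_3$. A four-cycle that is a hole of $G$ lies in at most $\Delta$ links. If a four-cycle in the link of $x$ has a chord in $G$, then three of its vertices form a mixed four-clique with $x$, and the fourth has at most $\Delta$ choices. This proves (B5).

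*Step 2: long holes.* We show that

$$h_m\le CM\Delta^{m-6}\qquad(m\ge7).\tag{B6}$$

Let $\Pi_{xy}$ be the number of induced paths $xaby$ in $G$, and let $A$ be the adjacency matrix of $G$. Since $\Pi$ is symmetric,

$$h_m\le\operatorname{tr}(\Pi^2A^{m-6})\le\Delta^{m-6}\|\Pi\|_F^2.$$

The quantity $\|\Pi\|_F^2$ counts pairs of induced paths $xaby$ and $xa'b'y$. Necessarily $a\ne b'$ and $a'\ne b$.

There are at most $2f\Delta^2$ pairs of equal paths. If $a=a'$ and $b\ne b'$, then $abyb'$ is a hole or $abb'$ is a mixed triangle. This gives at most $C(h_4\Delta+\kappa_3\Delta^2)$ pairs, and the case $b=b'$, $a\ne a'$ is symmetric. If the six vertices are distinct and form a heavy set, (A1) gives at most $CM$ pairs.

In the remaining case, the six vertices are distinct and do not form a heavy set. The only possible chords of the hexagon are $aa'$, $bb'$, $ab'$ and $a'b$. The chord $aa'$ is present, since otherwise $x$ and a shortest path from $a$ to $a'$ among the other five vertices would form a hole. Likewise $bb'$ is present. Exactly one of $ab'$ and $a'b$ is present, since $abb'a'$ is neither a hole nor a clique. By symmetry, let it be $a'b$.

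The six vertices now have distinct closed neighbourhoods, so they lie in distinct blocks. Thus $xab$ is a walk in the link of $a'$, and $yb'a'$ is a walk in the link of $b$. Put $w_{ij}=(A_i^2\mathbf 1)_j$ for each ordered tested edge $(i,j)$. The number of pairs in this case is at most

$$2\sum_{(i,j)}w_{ij}w_{ji}\le2\sum_{(i,j)}w_{ij}^2=2\sum_i\mathbf 1^{\mathrm T}A_i^4\mathbf 1\le2\Delta S\le CM.$$

This proves (B6).

*Step 3: embeddings.* There are at most $n^{m-2}b_2$ heavy basic sets of size $m\in\{4,5,6\}$. By (A1), the embeddings whose image properly contains one of them satisfy the stated bound.

For every other embedding to be counted, choose a shortest hole $H$ in the image. Its length $m$ is at least seven. A vertex of the image outside $H$ either has at most three neighbours on $H$ or is adjacent to all of $H$. Otherwise, two of its successive neighbours would bound an arc of length between $2$ and $m-3$, giving a shorter hole.

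Suppose first that no vertex of the image is adjacent to all of $H$. Choose $H$, the set of tree vertices mapped into $H$, and the image of one of them. Then place the other vertices along the tree. Each has at most three choices if it is mapped into $H$, and at most $\Delta$ otherwise. By (B6), the number of embeddings is at most

$$h_m2^vm3^m\Delta^{v-m}\le C^vM\Delta^{v-6}.$$

Suppose next that a vertex $x$ of the image is adjacent to all of $H$. Then $x$ shares a block with no vertex of $H$, so $H$ lies in the link of $x$. There are two cases.

- If $\|A_x\|\ge\Delta/v$, the number of all embeddings through $x$ is at most $v\Delta^{v-1}\le v^5\Delta^{v-5}\operatorname{tr}(A_x^4)$.
- If $\|A_x\|<\Delta/v$, there are at most $\operatorname{tr}(A_x^m)\le(\Delta/v)^{m-4}\operatorname{tr}(A_x^4)$ choices of $H$. By (A1), each gives at most $v^{m+1}\Delta^{v-m-1}$ embeddings. The total is again at most $v^5\Delta^{v-5}\operatorname{tr}(A_x^4)$.

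Summing over $x$ and $m\le v$, and using (B5), gives at most $C^vM\Delta^{v-6}$ embeddings. Since $M\le n^4b_2$, the lemma follows. ∎

### B.6. Proof of Lemma 6

Let $A'$ be the adjacency matrix of $G'$. A closed walk of length four in $G'$ repeats a vertex, is a hole, or has a chord in $G$ that creates a mixed triangle. Holes use only tested edges, so for $m=5,6$,

$$h_m\le\operatorname{tr}(A'^m)\le\Delta^{m-4}\operatorname{tr}(A'^4)\le C\Delta^{m-4}\{h_4+\Delta(f+\kappa_3)\}.$$

Together with $\kappa_4\le\Delta\kappa_3$, this gives the first inequality.

For the second, write $\kappa_3=t_2+t_3$, where $t_j$ counts the triangles that meet exactly $j$ blocks. We have $t_2=\sum_{ab\in\Gamma}p_ap_b(p_a+p_b-2)/2$. Counting the mixed four-cliques within two adjacent blocks shows that

$$\sum_{ab\in\Gamma}p_ap_b(p_a+p_b)^2\le C(f+\kappa_4).$$

By the Cauchy–Schwarz inequality, $\{t_2/(nf)\}^2\le Cb_2/f$. The same bound holds for the fourth power, because $t_2\le nf$.

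Let $d_x$ be the degree of $x$ in $G'$. Hölder's inequality gives

$$6t_3=\sum_x\mathbf 1^{\mathrm T}A_x\mathbf 1\le\sum_xd_x\|A_x\|\le(2f)^{3/4}(\Delta S)^{1/4}.$$

By (B5), $\{t_3/(nf)\}^4\le Cb_2/f$. Finally, $n^{-4}\le b_2/f$. Hence $(b_1/f)^4\le Cb_2/f$. ∎

### B.7. Proof of Lemma 7

Along a subsequence with bounded $f$, the variables $N^{1/2}r_e$ converge jointly to independent standard normal variables. So assume that $f\to\infty$. We use a martingale, as Schott (2005) did for the complete graph.

Order the vertices by decreasing degree in $G'$. Let $I_j$ be the set of earlier neighbours of $j$, and put $\nu_j=|I_j|$. Each vertex in $I_j$ has degree at least $\nu_j$, so $\nu_j^2\le2f$. Also $\sum_j\nu_j=f$.

Then $Q-f=\sum_j\zeta_j$, where $\zeta_j=\sum_{i\in I_j}(Nr_{ij}^2-1)$ are martingale differences. Their conditional variances are

$$V_j=\frac{2N}{N+2}\Big(\nu_j-\frac{\nu_j^2}{N}+2\sum_{i<i';\ i,i'\in I_j}r_{ii'}^2\Big).$$

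Thus $s^2=\operatorname{var}(Q)=2f(N-1)/(N+2)$.

Let $m_{ii'}$ be the number of common later neighbours of $i$ and $i'$. Its square is at most the product of their numbers of later neighbours, so $\sum_{i<i'}m_{ii'}^2\le f^2$. By (F2), $\operatorname{var}(\sum_jV_j)\le Cf^2/N^2$.

Given the past, $\zeta_j$ is a traceless quadratic form in $u_j$. Such a form in a standard normal vector has kurtosis at most $15$. Removing the independent radial factor cannot increase the kurtosis. Hence

$$\sum_jE(\zeta_j^4)\le15\sum_jE(V_j^2)\le C\sum_j\nu_j^2\le Cf^{3/2}.$$

The theorem of Heyde and Brown (1970) bounds the Kolmogorov distance between $s^{-1}\sum_j\zeta_j$ and the standard normal law by

$$C\Big[s^{-4}\Big\{\sum_jE(\zeta_j^4)+\operatorname{var}\Big(\sum_jV_j\Big)\Big\}\Big]^{1/5}\le C(f^{-1/2}+N^{-2})^{1/5},$$

which tends to zero. Since $(\chi^2_f-f)/(2f)^{1/2}$ has the same normal limit, the lemma follows. ∎
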